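# A Short Coupling Proof for Random Dirichlet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Hjort and Ongaro (2005) says that the mean of a measurable function $g$ under a Dirichlet process exists exactly when $\log(1+|g|)$ is integrable under the base measure. Under that condition it also gives the generalised Stieltjes transform of the mean, and shows that finite sums with symmetric Dirichlet weights converge to the mean in distribution. We derive the whole theorem from one construction: the stick-breaking atoms are thrown into $m$ boxes, and the mass in each box is moved to its first atom. Existence follows from the root test, convergence from dominated convergence for a series, and the transform from the law of large numbers. The proof needs no truncation, gamma process or continuity theorem, and the convergence it gives is almost sure.

**AMS Mathematics Subject Classifications:** 60G57, 62G99, 62F15.

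**Key words:** coupling, Dirichlet process, Markov–Krein identity, random mean, stick-breaking, Stieltjes transform.

## 1. Introduction and Summary

Inference about a mean is among the oldest uses of the nonparametric prior of Ferguson (1973). Fix $a>0$ and a probability measure $P_0$ on a measurable space $\Omega$. A random probability measure $P$ is a Dirichlet process, written $P\sim\mathrm{Dir}(aP_0)$, if $(P(A_1),\dots,P(A_k))$ is Dirichlet $(aP_0(A_1),\dots,aP_0(A_k))$ for every finite measurable partition of $\Omega$. For a real measurable function $g$, the associated random mean is
$$\theta=\int_\Omega g\,\mathrm dP. \tag{1.1}$$

Three facts about $\theta$ are basic. The first is a logarithmic moment criterion for its existence (Doss and Sellke, 1982; Feigin and Tweedie, 1989). The second is the transform identity of Cifarelli and Regazzini (1990), also known as the Markov–Krein identity. The third is its approximation by finite symmetric sums. Theorem 1 of Hjort and Ongaro (2005) establishes all three, the last two whenever $\theta$ exists.

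Short proofs of the identity are available. Tsilevich et al. (2000) obtain it from the Laplace functional of the gamma process and the independence of that process's total mass and its normalisation; see also Regazzini et al. (2002). Nakano et al. (2026) extend it from simple functions, quoting the existence criterion. Pitman (2018) surveys the subject.

The shortest route to the full theorem that we know from earlier work is a streamlined form of Hjort and Ongaro's argument. It first finds the transform of $\theta$ for simple $g$. A monotone passage to the limit, followed by a limit in the transform variable, settles existence. A dominated passage then reaches signed $g$. Finally, the transform of the finite sums is shown to have the same limit, and Lévy's continuity theorem and the continuous mapping theorem convert this into convergence in distribution.

We reverse the order. The finite sums are shown directly to converge to $\theta$, so that $\theta$ inherits their transform and needs no transform calculation of its own. One geometric bound gives both existence and convergence. The saving concerns the theorem as a whole: for the identity alone, with the gamma process theory granted, the proof of Tsilevich et al. is already very short.

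Section 2 contains the complete proof, including the stick-breaking representation on which it rests, and ends with remarks on the origin of each ingredient. Section 3 records two by-products.

## 2. Construction by Merging Atoms

The finite sums in question are
$$\theta_m=\sum_{k=1}^m\beta_k\,g(\xi_k), \tag{2.1}$$
where $\xi_1,\xi_2,\dots$ are i.i.d. from $P_0$ and independent of $(\beta_1,\dots,\beta_m)\sim\text{Dirichlet}(a/m,\dots,a/m)$. They go back to the limit studied by Kingman (1975). Muliere and Secchi (2003) treat weak convergence of the underlying random measures, and Ishwaran and Zarepour (2002) prove convergence of $\theta_m$ for $P_0$-integrable $g$.

We shall use the usual relation between Gamma and Dirichlet variables. If $V_1,\dots,V_k$ are independent with $V_l\sim\mathrm{Gam}(\alpha_l,1)$, then their sum $S$ is $\mathrm{Gam}(\sum_l\alpha_l,1)$, and $V/S$ is Dirichlet $(\alpha_1,\dots,\alpha_k)$ and independent of $S$.

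Let $B_1,B_2,\dots$ be i.i.d. $\mathrm{Beta}(1,a)$, independent of the $\xi_j$, and put
$$\gamma_j=B_j\prod_{l<j}(1-B_l).$$
These weights sum to one a.s., since the remainder $\prod_{l\le n}(1-B_l)$ decreases and has mean $\{a/(a+1)\}^n$. The following result and its proof are due to Sethuraman (1994); see also Sethuraman and Tiwari (1982). We write $e_1,\dots,e_k$ for the unit vectors of $\mathbb R^k$.

**PROPOSITION 1.** *Let $Z_1,Z_2,\dots$ be i.i.d. and independent of the $B_j$, with $\Pr\{Z_j=e_l\}=p_l$ and $p_1+\dots+p_k=1$. Then $\sum_j\gamma_jZ_j$ is Dirichlet $(ap_1,\dots,ap_k)$.*

*Proof.* We may assume that $k\ge2$ and that all $p_l>0$. Take independent $V_l\sim\mathrm{Gam}(ap_l,1)$, with sum $S$, and a further independent $W\sim\mathrm{Gam}(1,1)$. Then $D=V/S$ has the Dirichlet $(ap_1,\dots,ap_k)$ density $f$ and is independent of $B=W/(S+W)\sim\mathrm{Beta}(1,a)$. The vector
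$$Be_l+(1-B)D=(V+We_l)/(S+W)$$
is Dirichlet with the $l$th parameter raised by one, so its density is $x_lf(x)/p_l$. Averaging with weights $p_l$ returns $f$. Hence, for $D$ independent of all $(B_j,Z_j)$, we have $D=_dB_1Z_1+(1-B_1)D$, and by iteration
$$D=_d\sum_{j\le n}\gamma_jZ_j+D\prod_{j\le n}(1-B_j).$$
Let $n\to\infty$. □

Letting $Z_j$ indicate the cell of a partition that contains $\xi_j$, we see that
$$P=\sum_{j=1}^\infty\gamma_j\,\delta(\xi_j) \tag{2.2}$$
is $\mathrm{Dir}(aP_0)$, where $\delta(\xi)$ is the unit mass at $\xi$. Integrals are limits of integrals of simple functions, so their laws are the same for every version of the process. We may therefore work with (2.2). Below, $\xi\sim P_0$, and logarithms and powers take their principal values.

**THEOREM 1.** *Let $P\sim\mathrm{Dir}(aP_0)$, let $g$ be real and measurable, and put $Y=g(\xi)$.*

(i) *The integral $\int|g|\,\mathrm dP$ is a.s. finite if*
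$$\mathrm E\log(1+|Y|)<\infty, \tag{2.3}$$
*and is a.s. infinite otherwise.*

(ii) *Under* (2.3), *$\theta_m$ converges in distribution to $\theta$. In fact, on a suitable probability space there are $\theta_m^*=_d\theta_m$ with $\theta_m^*\to\theta$ a.s.*

(iii) *Under* (2.3), *if $G_a\sim\mathrm{Gam}(a,1)$ is independent of $\theta$, then for all real $t$ and $s$*
$$\mathrm E\exp\{i(tG_a\theta+sG_a)\}=\exp[-a\,\mathrm E\log\{1-i(tY+s)\}]. \tag{2.4}$$
*This formula determines the distribution of $\theta$. In particular,*
$$\mathrm E\exp(itG_a\theta)=\mathrm E(1-it\theta)^{-a}=\exp\{-a\,\mathrm E\log(1-itY)\}. \tag{2.5}$$

*Proof.* Write $Y_j=g(\xi_j)$.

(i) For i.i.d. variables $L_j\ge0$ and any $c>0$, the series $\sum_j\Pr\{L_j>cj\}$ converges if and only if $\mathrm EL_1<\infty$. By the Borel–Cantelli lemmas, $\limsup L_j/j$ is therefore a.s. $0$ when $\mathrm EL_1<\infty$, and a.s. $\infty$ otherwise. Applied to the integrable variables $-\log B_j$, and combined with the strong law for $\log(1-B_j)$, whose mean is $-1/a$, this gives
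$$\gamma_j^{1/j}\to e^{-1/a}\quad\text{a.s.}$$

Now take $L_j=\log(1+|Y_j|)$. If (2.3) fails, then $\limsup(1+|Y_j|)^{1/j}=\infty$ a.s., and the root test gives
$$1+\int|g|\,\mathrm dP=\sum_j\gamma_j(1+|Y_j|)=\infty .$$
If (2.3) holds, then $(1+|Y_j|)^{1/j}\to1$ a.s. Fix $r$ with $1<r<e^{1/a}$. Almost surely there is a finite $C$ such that
$$|Y_j|\le Cr^j\ \text{ for all } j,\qquad\text{and}\qquad\sum_j\gamma_jr^j<\infty. \tag{2.6}$$
So $\theta=\sum_j\gamma_jY_j$ converges absolutely.

(ii) Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$, independent of everything else. For given $m$, place atom $j$ in box $\lceil mU_j\rceil\in\{1,\dots,m\}$. Every box is a.s. occupied. Let $\beta_k^*$ be the sum of the weights $\gamma_j$ in box $k$, and let $\tau_k$ be the smallest index in that box.

By Proposition 1, $(\beta_1^*,\dots,\beta_m^*)$ is Dirichlet $(a/m,\dots,a/m)$. Given all the $B_j$ and $U_j$, the $\tau_k$ are fixed and distinct. Hence $\xi_{\tau_1},\dots,\xi_{\tau_m}$ are i.i.d. from $P_0$ and independent of the $\beta_k^*$. Consequently
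$$\theta_m^*=\sum_{k=1}^m\beta_k^*Y_{\tau_k}=\sum_{j=1}^\infty\gamma_jY_{\sigma_m(j)} \tag{2.7}$$
has the law of $\theta_m$, where $\sigma_m(j)$ is the smallest index in the box containing $j$.

The $U_j$ are a.s. distinct, so for each $j$ we have $\sigma_m(j)=j$ for all large $m$. Also $\sigma_m(j)\le j$, so by (2.6) the $j$th term of the series (2.7) is bounded in absolute value by $C\gamma_jr^j$, whatever $m$ is. Dominated convergence gives $\theta_m^*\to\sum_j\gamma_jY_j=\theta$ a.s.

(iii) Fix $t$ and $s$, and put $\ell(y)=\log\{1-i(ty+s)\}$. Then $\operatorname{Re}\ell\ge0$ and $|\ell(y)|\le\log(1+|y|)+\text{const}$, so $\ell(Y)$ is integrable. Take $G_a$ independent of all other variables. The products $G_a\beta_k$ are then independent $\mathrm{Gam}(a/m,1)$ variables, and $G_a(t\theta_m+s)=\sum_kG_a\beta_k(tY_k+s)$. Conditioning on $\theta_m$ for the first equality below, and on $Y_1,\dots,Y_m$ for the second, we get
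$$\mathrm E\,e^{-a\ell(\theta_m)}=\mathrm E\exp\{iG_a(t\theta_m+s)\}=\mathrm E\exp\Big\{-\frac am\sum_{k=1}^m\ell(Y_k)\Big\}.$$
Let $m\to\infty$. Since $e^{-a\ell}$ is bounded and continuous, the left side tends by (ii) to
$$\mathrm E\,e^{-a\ell(\theta)}=\mathrm E\exp\{iG_a(t\theta+s)\}.$$
The right side tends to $\exp\{-a\,\mathrm E\ell(Y)\}$, by the law of large numbers and bounded convergence. This proves (2.4), and $s=0$ gives (2.5). Finally, (2.4) is the characteristic function of $(G_a\theta,G_a)$, so it determines the law of the ratio $\theta$. □

*Remarks.* (1) The root test in (i) is the standard argument for perpetuities; see Vervaat (1979). Letac and Piccioni (2014, proof of Proposition 3.4) apply it to this same series. The finite-sum calculation in (iii) is that of Hjort and Ongaro (2005). For fixed $Y_k$ it goes back to von Neumann and Watson; see Pitman (2018, Section 5.4).

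(2) That grouping atoms produces Dirichlet weights is classical. What we have not found in earlier work is the coupling (2.7), in which each box is represented by its first atom, and its use to deduce the theorem. The choice of representative does two things. It ignores the locations of the atoms, which makes the law of $\theta_m^*$ exactly right. It also gives $\sigma_m(j)\le j$, which lets the bound proving existence serve as the dominating series.

(3) The coupling reproduces the law of each $\theta_m$ separately, which is all that convergence in distribution requires. We make no claim of almost sure convergence for other joint constructions of the sums (2.1).

## 3. Other Developments

Because parts (i) and (ii) were proved without transforms, two further results follow with little work.

### 3.1. MEANS WITH VALUES IN A BANACH SPACE

Random curves, such as kernel mixtures of a Dirichlet process, are means of function-valued $g$. In infinite dimensions, convergence of characteristic functions would have to be supplemented by a tightness argument. The coupling needs none.

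**PROPOSITION 2.** *Let $g$ be a Borel measurable map from $\Omega$ into a separable Banach space. If $\mathrm E\log(1+\|g(\xi)\|)<\infty$, then the Bochner integral $\theta=\int g\,\mathrm dP$ exists a.s., and $\theta_m$ converges in distribution to $\theta$ in the norm topology. Otherwise $\int\|g\|\,\mathrm dP=\infty$ a.s.*

*Proof.* Bochner integrals are also limits of integrals of simple functions, so we may again use (2.2). The proofs of (i) and (ii) apply with norms in place of absolute values. □

### 3.2. ACCURACY OF THE COUPLING

**PROPOSITION 3.** *Under* (2.3), *the variables* (2.7) *satisfy $m^p(\theta_m^*-\theta)\to0$ in probability for every $p>0$.*

*Proof.* With probability at least $1-n^2/(2m)$, the first $n$ atoms lie in different boxes. On that event $\sigma_m(j)=j$ for $j\le n$, and (2.6) gives
$$|\theta_m^*-\theta|\le2C\sum_{j>n}\gamma_jr^j .$$
The right side does not involve $m$, and a.s. decreases geometrically in $n$ because $(\gamma_jr^j)^{1/j}\to re^{-1/a}<1$. Take $n=\lceil m^{1/3}\rceil$. □

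The exceptional probability in this argument decreases only polynomially, so no comparable rate is asserted for a distance between the two laws.
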